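\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\qr}{q_{\mathrm r}}
\newcommand{\Wr}{W_{\mathrm r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\divw}{\operatorname{div}_{\omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Energy Threshold for Passive Trajectory Tracking of\\
Fully Actuated Conservative Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

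\begin{document}
\maketitle

\begin{abstract}
A passive controller can deliver only the energy that it stores.
This paper determines how much energy is needed to make a fully actuated conservative mechanical system, with known model, track a smooth reference whose position and velocity stay in a compact set.
Below an explicit threshold no passive controller can track.
In the absence of external forces, a single smooth lossless controller with two states tracks exponentially, with no time offset, from almost every state above the threshold.
The result holds on every connected manifold and for every smooth potential, the reference may stop or reverse, and no energy pump is used.
For references with bounded derivatives of all orders, the same energy suffices for a mechanism of masses, springs and dampers that senses position only, provided that a set of initial states of arbitrarily small probability is excluded.
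\end{abstract}

\section{Introduction}

A fully actuated conservative mechanical system is described in generalised coordinates by
\begin{align}
M(q)\ddot q+C(q,\dot q)\dot q+\frac{\partial U}{\partial q}(q)=\tau+f,
\label{eq:EL}
\end{align}
where $\tau$ is the control and $f$ is the force applied by the environment.
A passive controller that initially stores energy $w_0$ satisfies
\begin{align}
\int_0^t \tau^\top\dot q\,\td t'\le w_0\qquad\text{for all }t\ge0,
\label{eq:budget}
\end{align}
whatever the plant and the environment do.
The question addressed here is when such a controller can make $q(t)$ converge to a prescribed trajectory $\qr(t)$.

Mahony \cite{Mahony} encodes the power needed along $\qr$ in a \emph{reference potential} and couples the plant passively to a one dimensional reference system.
His main result \cite[Theorem 5.1]{Mahony} states that the solutions of this interconnection approach motions of constant energy on which two path parameters differ by a constant.
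Three difficulties remain.
\begin{enumerate}
\item The limiting motion need not be the reference.
Tracking is argued informally, after adding an energy pump that is an active element.
\item The reference is obtained only up to an unknown time offset.
\item The reference speed must be bounded away from zero, and the control may be discontinuous at $\dot q=0$.
\end{enumerate}

In this paper, I construct a different passive interconnection that has none of these difficulties and whose domain of convergence is the largest possible, up to a null set.
Let $H$ be the energy of the plant, and suppose that $\qr$ is smooth and that $(\qr,\dot q_{\mathrm r})$ stays in a compact set.
Let $E_\star(q)$ be the larger of $\limsup_{t\to\infty}H(\qr,\dot q_{\mathrm r})$ and the height of the lowest pass of $U$ between $q$ and the tail of the reference.
With $f=0$, no input satisfying \eqref{eq:budget} can track if $H+w_0<E_\star$ initially (Lemma~\ref{lem:necessary}).
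The main result, Theorem~\ref{th:main}, is the converse.
One smooth lossless controller tracks, with any prescribed asymptotic exponential rate and no time offset, from an open set of full measure in $\{H+w_0>E_\star\}$.
Up to a null set, it therefore succeeds wherever any input satisfying \eqref{eq:budget} succeeds, even an input planned separately for each initial state.

The second contribution concerns physical structure.
If all derivatives of the reference are bounded, then on any compact set of plant states from which this controller tracks with energy $w_0$, so does a mechanism of masses, springs and dampers (Theorem~\ref{th:mechanism}).
The mechanism has no power source and is attached to the plant through a potential alone, so it needs no velocity measurement.

In both designs passivity is independent of the plant model, but exact tracking requires the model.
I give no bound on the duration of the transient, or on the torque, that is uniform over all initial states.

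\section{Literature Review}

Besides \cite{Mahony}, the closest work is the passive velocity field control of Li and Horowitz \cite{LiHorowitz}.
They add a virtual flywheel to the plant and obtain a lossless closed loop whose velocity converges to a multiple of a given vector field.
The multiple is fixed by the stored energy, so the prescribed speed is attained on one energy level only.
Duindam and Stramigioli \cite{Duindam} use a power-continuous controller to converge to a curve, without prescribing the timing.
Energy tanks \cite{Ferraguti}, including versions based on barrier functions \cite{Michel}, make a nominal controller passive by modifying it when the tank runs low.
The convergence proof for the nominal controller then no longer applies.
Recently Dang, Honji and Wada \cite{Dang} treated timed trajectories with a time-varying velocity field.
They prove ultimate boundedness under disturbances, and give up passivity below a set energy level.
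I take the energy store, the velocity field and the use of a barrier from this literature.
I know of no earlier result that identifies the states from which passive timed tracking is possible and attains almost all of them with one controller.

Without the constraint \eqref{eq:budget} much more is known.
Bullo and Murray \cite{BulloMurray} developed tracking on manifolds using transport maps, and the local part of my design is of this type.
Welde and Kumar \cite{Welde} obtain almost global tracking on homogeneous spaces.
To prove convergence almost everywhere I adapt the density method of Rantzer \cite{Rantzer}, which Narayanan, Moyalan and Vaidya \cite{Narayanan} have applied to moving targets in Euclidean space.
The additional difficulty here is that the energy budget imposes a speed limit.
This limit can be arbitrarily close to the reference speed, and it vanishes on the boundary of a region that may be irregular and whose topology changes with the energy.

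Controllers that are themselves mechanical systems, and that replace velocity measurement by a damped auxiliary mass, are classical in set point regulation \cite{Ortega}.
Virtual model control generates sustained motion by driving a virtual cart with a constant force \cite{Zhang}, which is a power source.
Sandberg, Delvenne and Doyle \cite{Sandberg} show that charged lossless systems can approximate active ones over finite times.
The mechanism of \S\ref{sec:mechanism} must work for infinite time, and it does so by using Mahony's reference potential.
Its clock rests on two classical ideas, the treatment of time as a coordinate conjugate to energy and the uniform precession of a fast top \cite{Arnold}.

\section{Problem formulation}
\label{sec:problem}

Let $\calM$ be a connected smooth manifold of dimension $n$, without boundary, and let $U$ be smooth.
The inertia defines a smooth Riemannian metric $\ip{\cdot}{\cdot}$, not necessarily complete, which I use to identify forces with vectors.
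Write $\nabla$ for the gradient and the Levi-Civita connection, and $D_t$ for the covariant time derivative.
Then \eqref{eq:EL} reads
\begin{align}
\dot q=v,\qquad D_tv=-\nabla U+\tau+f,
\label{eq:plant}
\end{align}
and $H=\frac12|v|^2+U(q)$ satisfies $\dot H=\ip{\tau+f}{v}$.
The force $f$ is continuous in time.
Null sets are those of Lebesgue measure zero in charts.
The letters $c,C$ denote positive constants that may change from line to line.
Fix a smooth function $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

The standing assumption is that $\qr:[0,\infty)\to\calM$ is smooth and that $(\qr,\qr')$ stays in a compact subset of $T\calM$.
Let $\tau_{\mathrm r}$ be the input that produces $\qr$.
The reference potential of \cite{Mahony} is
\begin{align}
\Wr(s):=-H(\qr(s),\qr'(s)),\qquad\text{so that}\qquad \Wr'=-\ip{\tau_{\mathrm r}}{\qr'}.
\label{eq:Wr}
\end{align}
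Put $H_\star:=\limsup_{s\to\infty}(-\Wr(s))$.

Choose $r_0>0$ such that the balls of radius $2r_0$ about points in the closure of the reference are normal and lie in one compact set.
Let $d(q,s)=\dist(q,\qr(s))$.
For $d<2r_0$, let $u(q,s)$ be the parallel transport of $\qr'(s)$ to $q$ along the shortest geodesic.
The \emph{tracking error} is
\[
\err(t):=d(q(t),t)+|v(t)-u(q(t),t)|,
\]
taken to be $+\infty$ if $d\ge2r_0$.
The first variation formula gives
\begin{align}
\partial_s(d^2)=-\ip{\nabla (d^2)}{u}.
\label{eq:variation}
\end{align}

Fix a limit point $o$ of $\qr(s)$ as $s\to\infty$, and note that $U(o)\le H_\star$.
For $E>H_\star$ let $\Omega_E$ be the connected component of $\{U<E\}$ that contains $o$.
Define the \emph{threshold} and the \emph{admissible set} by
\begin{align*}
E_\star(q)&:=\inf\{E>H_\star: q\in\Omega_E\},\\
\calA&:=\{(q,v,w)\in T\calM\times(0,\infty): H(q,v)+w>E_\star(q)\}.
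\end{align*}
Paths from $q$ to $o$ exist and are compact.
Hence $E_\star$ is finite, the inequality $E>E_\star(q)$ holds exactly when $E>H_\star$ and $q\in\Omega_E$, and $\calA$ is open.

\begin{lemma}\label{lem:necessary}
Let $f=0$ and let $\tau(t)$ be any input satisfying \eqref{eq:budget}.
If $(q,v)(t)$ approaches $(\qr,\qr')(t-t_0)$ as $t\to\infty$, for some $t_0\in\R$, then $H(q(0),v(0))+w_0\ge E_\star(q(0))$.
\end{lemma}

\begin{proof}
Put $E=H(q(0),v(0))+w_0$.
Along the solution $H\le E$ and $\limsup H=H_\star$, so $E\ge H_\star$.
For every $E'>E$ the curve $q(t)$ lies in $\{U<E'\}$ and has $o$ as a limit point.
Thus $q(0)\in\Omega_{E'}$ and $E_\star(q(0))\le E'$.
\end{proof}

The borderline set $\{H+w=E_\star\}$ is a graph over part of $T\calM$ and is null.
The best possible goal, up to a null set, is therefore to track from almost every point of $\calA$.

\section{Reference field}
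\label{sec:field}

In this section I extend the reference velocity to a vector field $X(q,s,E)$, where $s$ is a clock and $E$ is a parameter that will be the total energy.
The field respects the speed limit $\frac12|X|^2+U<E$.
It contracts towards the reference nearby, and expands a weighted volume elsewhere.
All derivatives in $q$ and $s$ are taken with $E$ fixed.

Let $\Lambda:\calM\to[0,\infty)$ be smooth and proper.
Choose a smooth weight $\omega:\calM\to(0,1]$ with
\[
\int_\calM\omega<\infty,\qquad |\nabla\omega|+\omega|\nabla U|+\omega|\nabla\Lambda|\le1.
\]
Such a weight is obtained by summing a compactly supported partition of unity with sufficiently small positive coefficients.
Write $\divw F=\omega^{-1}\operatorname{div}(\omega F)$.
Define $m(q,E):=E-U(q)$ and, where $m>0$, define $\rho:=\omega m/(1+m)$.
Then
\begin{align}
\rho\le\min(1,m),\qquad |\nabla\rho|\le1,\qquad \rho|\nabla\log\omega|\le1,\qquad \rho|\nabla\Lambda|\le1.
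\label{eq:rho}
\end{align}

Fix a rate $\gamma>0$ and define the local field
\[
Z:=u-\tfrac{\gamma}{2}\nabla(d^2).
\]
It is a smooth function of $(q,\qr(s),\qr'(s))$.
By compactness there is $L\ge1$ such that, for $d\le r_0$ and all $s$,
\begin{align}
|Z|\le L,\qquad |\divw Z|\le L,\qquad \tfrac12|Z|^2+U(q)\le-\Wr(s)+Ld.
\label{eq:L}
\end{align}
For $E>H_\star$ set
\[
\Delta:=E-H_\star,\qquad
r=r(E):=\min\Big(\frac{r_0}{3},\frac1{12L}\Big)\frac{\Delta}{1+\Delta},\qquad
N:=\frac{8L}{\gamma r}.
\]
The next lemma supplies the field used away from the reference.

\begin{lemma}\label{lem:Y}
There is a vector field $Y(q;\bar q,E)$ on $\calM$, jointly smooth in $(q,\bar q,E)\in\calM\times\calM\times(H_\star,\infty)$, with the following properties.
It vanishes where $m\le0$, and $|Y|\le\rho$ where $m>0$.
If $\dist(q,\bar q)\ge r(E)$ then $\divw Y\ge0$, and the inequality is strict if in addition $q,\bar q\in\Omega_E$.
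\end{lemma}

\begin{proof}
Consider a triple $(q_0,\bar q_0,E_0)$ with $E_0>H_\star$ and $q_0,\bar q_0\in\Omega_{E_0}$.
Choose smooth functions $g^+,g^-\ge0$, each compactly supported in a coordinate ball in $\Omega_{E_0}$, such that $\int g^\pm\omega=1$, $g^+(q_0)>0$, and $\supp g^-$ lies within distance $r(E_0)/2$ of $\bar q_0$.

There is a smooth field $Y_0$, compactly supported in $\Omega_{E_0}$, with $\divw Y_0=g^+-g^-$.
Indeed, by the Poincar\'e lemma with compact supports \cite[Ch.~17]{Lee}, a compactly supported smooth function on $\R^n$ with integral zero is the divergence of a compactly supported smooth field.
Join the two balls by a finite chain of overlapping coordinate balls in $\Omega_{E_0}$, place a bump of unit weighted mass in each overlap, and apply this fact to successive differences.

Choose a smooth compactly supported $\varphi(\bar q,E)\ge0$ with $\varphi(\bar q_0,E_0)>0$.
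Take its support so small that, for $(\bar q,E)$ in the support, $U<E$ on $\supp Y_0$ and $\dist(\cdot,\bar q)<r(E)$ on $\supp g^-$.
The open sets $\{g^+(q)\varphi(\bar q,E)>0\}$ cover all the triples considered.
Select a countable subcover, indexed by $j\ge1$, and put
\[
Y=\sum_j c_j\varphi_j(\bar q,E)Y_j(q).
\]
Each term has compact support in $\{m>0\}$.
Choose $c_j>0$ so that the $j$th term is at most $2^{-j}\rho$ and its derivatives up to order $j$ are at most $2^{-j}$.
The sum is smooth and satisfies the stated bounds.
If $\dist(q,\bar q)\ge r(E)$ then every $\varphi_jg_j^-$ vanishes, so $\divw Y=\sum_jc_j\varphi_jg_j^+$.
This proves the last assertion.
\end{proof}

From now on $Y$ is evaluated at $\bar q=\qr(s)$.
To blend $Y$ with $Z$, let $h(a)=(a-1)^{-1}-(3-a)^{-1}$ on $(1,3)$.
Note that $h'\le-2$, and that $h\ge1$ on $(1,\frac32]$.
Define
\[
\psi:=\begin{cases}e^{Nh(d/r)},&r<d<3r,\\ 0,&d\ge3r,\end{cases}
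\qquad\qquad
\beta:=\begin{cases}1,&d\le r,\\ \psi/(1+\psi),&d>r.\end{cases}
\]
The function $\beta$ is smooth in $(q,s,E)$.
The \emph{reference field} is $X:=0$ for $E\le H_\star$, and for $E>H_\star$ it is
\begin{align}
X:=\lambda\big(\beta Z+(1-\beta)Y\big),\qquad
\lambda:=\chi\big((1+s)\Delta\big)\,\chi\Big(\frac{4(E+\Wr(s))}{\Delta}-1\Big).
\label{eq:X}
\end{align}
Let $b:=m-\frac12|X|^2$.
This is the energy left over when the plant moves with velocity $X$.

\begin{lemma}\label{lem:X}
The field $X$ is smooth on $\calM\times[0,\infty)\times\R$ and vanishes where $m\le0$.
For each compact interval $I\subset(H_\star,\infty)$ there are constants $c,C,T$ such that the following hold for $E\in I$.
\begin{enumerate}
\item[(a)] Where $m>0$, one has $|X|\le C\rho$ and $b\ge cm$ for all $s$.
\item[(b)] For $s\ge T$, one has $\lambda=1$, $X=Z$ on $d\le r$, and $|X-Z|\le\gamma r/4$ on $d\le3r/2$.
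Moreover, $m\ge\Delta/4$ on $d\le3r$, and the closure of $\qr([T,\infty))$ is a compact subset of $\Omega_E$.
\item[(c)] For $s\ge T$ and $d>r$,
\[
\partial_s\psi+\divw\big((1+\psi)X\big)\ge\divw Y\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first factor of $\lambda$ vanishes for $(1+s)\Delta\le1$, which gives smoothness across $E=H_\star$.
If $\lambda>0$ then $E+\Wr>\Delta/2$.
Since $3Lr\le\Delta/4$, \eqref{eq:L} then gives
\begin{align}
\tfrac12|Z|^2\le m-\Delta/4\qquad\text{on }d\le3r.
\label{eq:margin}
\end{align}
In particular $\lambda\beta=0$, and hence $X=0$, where $m\le0$.

Where $\lambda\beta>0$, the point $q$ lies in a fixed compact set, so $\Delta/4\le m\le C$ and $\rho\ge c$.
Both bounds in (a) therefore hold there with $Z$ in place of $X$.
They hold for $Y$ because $|Y|^2\le\rho^2\le m$.
They pass to $X$, which is a convex combination of $Z$, $Y$ and $0$.

By the definition of $H_\star$ there is $T$ with $\lambda=1$ for $s\ge T$ and $E\in I$.
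On $r<d\le3r/2$ one has $1-\beta\le e^{-N}\le1/N$ and $|Y-Z|\le2L$, so $|X-Z|\le\gamma r/4$.
By \eqref{eq:margin}, the closure of $\qr([T,\infty))$ lies in $\{U\le E-\Delta/4\}$.
It is compact and connected and contains $o$.
This proves (b).

For (c), note that $(1+\psi)X=\psi Z+Y$.
On $r<d<3r$, \eqref{eq:variation} gives $\partial_sd+\ip{\nabla d}{Z}=-\gamma d$, and so
\[
\partial_s\psi+\divw(\psi Z)
=\psi\Big(-\gamma N\frac dr\,h'(d/r)+\divw Z\Big)\ge\psi(2\gamma N-L)\ge0.
\]
For $d\ge3r$ the left side is zero.
\end{proof}

\section{Shaping, Interconnection and Tracking}
\label{sec:control}

In this section I connect the plant to an energy store so that its velocity converges to the reference field while the store is never exhausted.
The controller states are the clock $s\ge0$ and the stored energy $w>0$.
All the functions of \S\ref{sec:field} are evaluated at
\[
E:=H(q,v)+w,
\]
so that $m=w+\frac12|v|^2>0$ and $b>0$.
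Put $\tilde v:=v-X$ and $b_0:=b^2/(4+4b)$, and define
\begin{align*}
\tau_0&:=\nabla U+\partial_sX+\nabla_vX+\big(\ip{\nabla\log\rho}{v}-2\gamma\big)\tilde v,\\
\kappa&:=\chi\Big(\frac{b-w}{b_0}\Big)\frac{\sqrt{1+\ip{\tau_0}{v}^2}}{b_0}.
\end{align*}
The controller is
\begin{align}
\tau=\tau_0-\kappa\tilde v,\qquad \dot w=-\ip{\tau}{v},\qquad \dot s=1,\qquad s(0)=0.
\label{eq:control}
\end{align}
It is smooth on its whole state space $w>0$, including at $v=0$.
The extra damping $\kappa$ acts only when $w<b$.
It then recharges the store, because
\begin{align}
b-w=\tfrac12|v|^2-\tfrac12|X|^2=\ip{X}{\tilde v}+\tfrac12|\tilde v|^2\le\ip{\tilde v}{v}.
\label{eq:recharge}
\end{align}
Thus the term that protects the store also reduces the velocity error.

\begin{lemma}\label{lem:store}
On each compact set of points $(q,v,s,w)\in T\calM\times[0,\infty)\times[0,\infty)$ there is $C$ such that $\ip{\tau}{v}\le Cw$ wherever $w>0$.
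Hence, however the signal $(q,v)$ is generated, $w$ cannot reach zero in finite time while $(q,v)$ stays in a compact set.
\end{lemma}

\begin{proof}
By \eqref{eq:recharge}, $\kappa\ip{\tilde v}{v}\ge0$ everywhere.
If $b-w\ge2b_0$ then $\kappa\ip{\tilde v}{v}\ge2|\ip{\tau_0}{v}|$, and so $\ip{\tau}{v}\le0$.

Suppose that $b-w<2b_0$.
The triple $(q,s,E)$ ranges over a compact set.
Since $X$ is smooth and vanishes at $E=U(q)$, one has $|X|\le Cm$.
The positive function $b/m=1-|X|^2/(2m)$ therefore extends continuously, with value $1$, to $m=0$.
Hence $m\le Cb$.
As $b_0\le b/4$, it follows that $w>b/2\ge cm$.
As $4b_0\le m^2$, it also follows that $|v|^2<|X|^2+4b_0\le Cm^2$.
Finally $|\nabla\log\rho|\le C/m$, so $\tau_0$ is bounded and
\[
\ip{\tau}{v}\le\ip{\tau_0}{v}\le Cm\le Cw.
\]
The last assertion follows from $\dot w\ge-Cw$ for $w\le1$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\qr$ be smooth, with $(\qr,\qr')$ contained in a compact subset of $T\calM$, and let $\gamma>0$.
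The interconnection of \eqref{eq:plant} and \eqref{eq:control} has the following properties.
\begin{enumerate}
\item[(i)] It is lossless: $\dot E=\ip{f}{v}$, and \eqref{eq:budget} holds with $w_0=w(0)$.
If $f=0$ then every solution exists for all $t\ge0$, $E$ is constant, and $v-X\to0$ exponentially.
\item[(ii)] Let $f=0$, and let $\calB$ be the set of initial states $(q,v,w)\in\calA$ for which $\err(t)\to0$.
Then $\calB$ is open and $\calA\setminus\calB$ is null.
In fact $\calA\setminus\calB$ is null within every energy level.
As $t\to\infty$, one has $\err(t)=O(e^{-\gamma t})$ uniformly on compact subsets of $\calB$.
\item[(iii)] For each compact interval $I\subset(H_\star,\infty)$ there are $T,C,\delta_0>0$ such that, if $t_1\ge T$, $\err(t_1)\le\delta_0$ and $|f|\le\delta_0$, then
\[
\err(t)\le Ce^{-\gamma(t-t_1)}\err(t_1)+C\sup_{[t_1,t]}|f|
\]
whenever $E$ remains in $I$ on $[t_1,t]$.
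\end{enumerate}
\end{theorem}

\begin{remark}
An exceptional set cannot be avoided in general, by the usual topological obstruction \cite{Bhat}.
If $\calM$ is compact, uniform convergence from all the states $(q,0,w_0)$ would deform the identity of $\calM$ into a map with image in a ball, which is impossible.
Only two derivatives of $\qr$ enter \eqref{eq:control}.
The proof applies unchanged to a $C^2$ reference, for which the control is continuous in $s$ and smooth in the other variables.
\end{remark}

\begin{proof}
\emph{Energy and existence.}
The energy statements follow from $\dot w=-\ip{\tau}{v}$ and $w>0$.
Let $f=0$, so that $E$ is constant, and put $\xi:=\tilde v/\rho$.
Substituting \eqref{eq:control} in \eqref{eq:plant} gives $D_t\tilde v=(\dot\rho/\rho-2\gamma-\kappa)\tilde v$, that is,
\begin{align}
\dot q=X+\rho\xi,\qquad D_t\xi=-(2\gamma+\kappa)\xi.
\label{eq:xi}
\end{align}
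Hence $|\tilde v|\le|\xi|\le e^{-2\gamma t}|\xi(0)|$.
By Lemma~\ref{lem:X}(a), or trivially if $E\le H_\star$, one has $|v|\le(C+|\xi(0)|)\rho$.
By \eqref{eq:rho}, both $|v|$ and $|\ddt\Lambda(q)|$ are bounded.
Thus $(q,v)$ stays in a compact set on bounded time intervals.
On such intervals $w=E-H$ is bounded above, and it is bounded away from zero by Lemma~\ref{lem:store}.
This proves (i).

\emph{Behaviour near the reference.}
Fix $I$ and take $T$ from Lemma~\ref{lem:X}.
For $E\in I$, Lemma~\ref{lem:X}(a) gives $b_0\ge c\min(1,m)^2\ge c\rho^2$, and \eqref{eq:recharge} gives $b-w\le(C|\xi|+\frac12|\xi|^2)\rho^2$.
One can therefore choose $\delta>0$ such that, for all $E\in I$,
\begin{align}
\delta\le\gamma r/4,\qquad\text{and}\qquad \kappa=0\ \text{ whenever }|\xi|\le\delta.
\label{eq:delta}
\end{align}
By \eqref{eq:variation}, $\ddt d^2=\ip{\nabla(d^2)}{v-u}$.
Hence, for almost every time at which $d\le r_0$,
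\begin{align}
\dot d\le-\gamma d+|X-Z|+|\xi|.
\label{eq:ddot}
\end{align}

Consider the region $t\ge T$, $E\in I$, $d<r$, $|\xi|<\delta$, and allow $f\neq0$.
In this region $X=Z$ is independent of $E$, and $\kappa=0$.
By Lemma~\ref{lem:X}(b), the quantities $1/\rho$, $\partial_E\log\rho$ and $|v|$ are bounded there.
One has
\[
D_t\xi=-2\gamma\xi+f/\rho-\ip{f}{v}(\partial_E\log\rho)\,\xi.
\]
Together with \eqref{eq:ddot}, this shows that $\ell:=\gamma d+|\xi|$ satisfies
\begin{align}
\dot\ell\le-\gamma\ell+C|f|.
\label{eq:ell}
\end{align}
For $d<r$ one has $\rho\xi=v-u+\frac\gamma2\nabla(d^2)$, so $c\err\le\ell\le C\err$.
If $\delta_0$ is small then \eqref{eq:ell} keeps the solution in the region while $E\in I$, and (iii) follows.

\emph{Capture.}
From now on $f=0$.
Call a solution with $E\in I$ \emph{captured} at a time $t_1\ge T$ if $d<3r/2$ and $|\xi|<\delta$ at that time.
By \eqref{eq:delta}, \eqref{eq:ddot} and Lemma~\ref{lem:X}(b), it then satisfies $\dot d\le-\gamma(d-r/2)$ as long as $d\le3r/2$.
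It therefore remains captured, and $d<r$ for $t\ge t_1+1/\gamma$.
From then on \eqref{eq:ell} gives $\err(t)\le Ce^{-\gamma(t-t_1)}$.
Conversely, a solution with $\err\to0$ is eventually captured.
For $E$ in the interior of $I$, capture at a given time is an open condition on the initial state.
Hence $\calB$ is open, and a finite cover gives uniformity on its compact subsets.

\emph{Almost every admissible solution is captured.}
Fix $E>H_\star$.
An admissible solution of energy $E$ has $q(t)\in\Omega_E$ for all $t$, since $m>0$.
If it is never captured, there is an integer $t_1\ge T$ such that
\begin{align}
|\xi(t_1)|<\delta,\qquad d(q(t),t)\ge3r/2\quad\text{for all }t\ge t_1.
\label{eq:S}
\end{align}
Fix $t_1$, and let $S$ be the measurable set of values $(q,\xi)(t_1)$, with $q\in\Omega_E$, for which \eqref{eq:S} holds.
The flow maps of the energy level are diffeomorphisms onto their images, so it suffices to show that $S$ is null.

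Put $\eta=e^{2\gamma(t-t_1)}\xi$.
By \eqref{eq:xi} and \eqref{eq:delta}, on $\{q\in\Omega_E,\ |\eta|<\delta\}$ and for $t\ge t_1$,
\begin{align}
\dot q=X+e^{-2\gamma(t-t_1)}\rho\eta,\qquad D_t\eta=0.
\label{eq:eta}
\end{align}
Let $\Phi_t$ be the flow of \eqref{eq:eta} from time $t_1$.
Give $T\calM$ the volume $\td q\,\td\eta$ induced by the metric on the base and on the fibres.
At the centre of normal coordinates the Christoffel symbols and the first derivatives of the metric vanish.
The divergence of \eqref{eq:eta} is therefore $\operatorname{div}X+e^{-2\gamma(t-t_1)}\ip{\nabla\rho}{\eta}$.

On $\{d>r\}$ define $\nu_t=(1+\psi)\,\omega\,\td q\,\td\eta$, with $\psi$ evaluated at $s=t$.
At points of $S$, let $J_t$ be the Jacobian of $\Phi_t$ from $\nu_{t_1}$ to $\nu_t$.
Liouville's formula gives
\[
\ddt\log J_t=\frac{\partial_s\psi+\divw((1+\psi)X)}{1+\psi}
+e^{-2\gamma(t-t_1)}\big\langle\nabla\rho+\rho\nabla\log\omega+\rho\nabla\log(1+\psi),\,\eta\big\rangle.
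\]
Both $\psi$ and $\nabla\psi$ are bounded on $d\ge3r/2$.
By \eqref{eq:rho} the second term has a uniformly bounded time integral.
Lemma~\ref{lem:X}(c) now yields
\begin{align}
J_t\ge c\exp\Big(c\int_{t_1}^t\divw Y\,\td t'\Big)\ge c\qquad\text{on }S.
\label{eq:J}
\end{align}
On the other hand, $\Phi_t$ is injective and maps $S$ into $\{d\ge3r/2,\ |\eta|<\delta\}$.
For every measurable $O\subset\Omega_E$, a change of variables gives
\begin{align}
\int_{S\cap\{q(t)\in O\}}J_t\,\td\nu_{t_1}\le C\int_O\omega,
\label{eq:volume}
\end{align}
with $C$ independent of $t$ and $O$.
Take $O=\Omega_E$.
Then $\nu_{t_1}(S)<\infty$, and \eqref{eq:J} and monotone convergence show that $\int_{t_1}^\infty\divw Y\,\td t<\infty$ for almost every solution starting in $S$.

Let $G\subset\Omega_E$ be compact.
By Lemma~\ref{lem:Y}, Lemma~\ref{lem:X}(b) and compactness, $\divw Y$ has a positive lower bound on $\{q\in G,\ d\ge3r/2,\ s\ge T\}$.
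Almost every solution from $S$ therefore spends a finite total time in $G$.
By bounded convergence,
\[
\frac1{t-t_1}\int_{t_1}^t\nu_{t_1}\big(S\cap\{q(t')\in G\}\big)\,\td t'\longrightarrow0\qquad(t\to\infty).
\]
By \eqref{eq:J} and \eqref{eq:volume}, $\nu_{t_1}(S\cap\{q(t')\notin G\})\le C\int_{\Omega_E\setminus G}\omega$ for every $t'\ge t_1$.
Averaging and adding gives
\[
\nu_{t_1}(S)\le C\int_{\Omega_E\setminus G}\omega,
\]
with $C$ independent of $G$.
Letting $G$ exhaust $\Omega_E$ shows that $S$ is null.
Thus $\calA\setminus\calB$ is null in every energy level, and it is null by Fubini's theorem in the coordinates $(q,v,E)$.
\end{proof}

The proof does not depend on the initial time.
After an interaction with the environment has ended, tracking therefore resumes, with the original timing, from almost every admissible state.

\section{Mechanical Realisation}
\label{sec:mechanism}

The control \eqref{eq:control} uses velocity measurements and cancels part of the dynamics.
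This section shows that, on compact sets of initial states, ordinary mechanical elements can track with the same energy.

A \emph{mechanism} has finitely many real coordinates $q_{\mathrm c}$, an inertia matrix $M_{\mathrm c}(q_{\mathrm c})>0$, a damping matrix $R(q_{\mathrm c})\ge0$ and a potential $\phi(q,q_{\mathrm c})\ge0$, all smooth and independent of time.
It obeys Lagrange's equations with friction $-R\dot q_{\mathrm c}$, and it acts on the plant by $\tau=-\nabla_q\phi$.
Its energy satisfies
\[
H_{\mathrm c}:=\tfrac12\dot q_{\mathrm c}^\top M_{\mathrm c}\dot q_{\mathrm c}+\phi\ge0,\qquad
\dot H_{\mathrm c}=-\ip{\tau}{v}-\dot q_{\mathrm c}^\top R\dot q_{\mathrm c}.
\]
A mechanism thus satisfies \eqref{eq:budget} whenever $H_{\mathrm c}(0)\le w_0$, and it senses only $q$.

\begin{theorem}\label{th:mechanism}
In the setting of Theorem~\ref{th:main}, suppose also that each covariant derivative of $\qr'$ is bounded, and let $f=0$.
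Let $w_0>0$ and let $\calK\subset T\calM$ be compact with $\calK\times\{w_0\}\subset\calB$.
Then there is a mechanism, with one fixed initial state, such that $H_{\mathrm c}(0)<w_0$ and $\err(t)\to0$ exponentially for every initial plant state in $\calK$.

Consequently, given any $w_0>0$, any probability density on $T\calM$ and any positive tolerance, there is a mechanism that tracks, with $H_{\mathrm c}(0)<w_0$, from all of $\{H+w_0\ge E_\star\}$ except a set whose probability is below the tolerance.
\end{theorem}

\begin{remark}
Two light probes record the position of the plant at two instants and are then clamped.
Their positions select a force that carries the plant to the reference, where a spring takes over.
A gyroscope keeps time and supplies the energy.
The parameters depend on $\calK$ and may differ greatly in size.
\end{remark}

\begin{proof}
Embed $\calM$ in $\R^{2n+1}$.
A dot and $\|\cdot\|$ denote the Euclidean product and norm.
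All estimates below are uniform over $\calK$.

\emph{Step 1: planned motions.}
Let $\calN$ be an open neighbourhood of $\calK$ with compact closure and $\overline\calN\times\{w_0\}\subset\calB$.
I claim that there are $t_1,w_1>0$, $T_1>3t_1$, and curves $q_a(t)$ depending smoothly on $(a,t)\in\calN\times[0,\infty)$, such that:
\begin{enumerate}
\item[(a)] $q_a$ has initial state $a$, is unforced for $t\le3t_1$, and equals $\qr$ for $t\ge T_1$;
\item[(b)] $H(q_a,\dot q_a)\le H(a)+w_0-3w_1$ for all $t$;
\item[(c)] $a\mapsto\zeta_a:=(q_a(t_1),q_a(2t_1))$ is an embedding of $\calN$.
\end{enumerate}
Run \eqref{eq:control} from $(a,w_0)$ with $\tau$ multiplied by $\chi(t/(3t_1))$, both in the plant and in $\dot w$.
The total energy is still conserved.
The unmodified solutions from $\overline\calN$ are all captured at a common time.
For small $t_1$, continuous dependence shows that the modified ones are too.
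They therefore converge uniformly, and $w=E-H\ge\Delta/4$ for large $t$.
By compactness, $w$ has a positive lower bound for all $a$ and $t$.

For large $t$, write these solutions as $\exp_{\qr(t)}\pi_a(t)$.
Then $\pi_a$ and $D_t\pi_a$ tend to zero uniformly.
Multiply $\pi_a$ by $1-\chi(t-T_1+2)$.
For large $T_1$ this changes the energy arbitrarily little, which gives (a) and (b).

As $t_1\to0$, the map $a\mapsto\big(q_a(t_1),(q_a(2t_1)-q_a(t_1))/t_1\big)$ involves only the unforced flow and converges in $C^1$, near $\overline\calN$, to the inclusion of $T\calM$ in $\R^{4n+2}$.
It is thus an injective immersion on $\overline\calN$ for small $t_1$.
It differs from $\zeta_a$ by a linear isomorphism, which gives (c).

Let $\tau_a$ be the input that produces $q_a$.
Represent it by the vector $F_a(t)\in T_{q_a(t)}\calM\subset\R^{2n+1}$ for which $F_a\cdot v=\ip{\tau_a}{v}$ for all tangent vectors $v$.
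By (c), there is a smooth map $F(\zeta,s)$ on $\R^{4n+2}\times\R$ that vanishes for $s\le3t_1$ and satisfies $F(\zeta_a,s)=F_a(s)$ for $a\in\calK$ and $s\ge0$.

\emph{Step 2: the terminal spring.}
Let $x(q,s)\in\R^n$ be normal coordinates about $\qr(s)$ in a parallel orthonormal frame.
Cut them off outside $d\le r_0$, so that they are smooth on all of $\calM$.
Express $\tau_{\mathrm r}$ in the same frame.
Introduce a unit mass at $z\in\R^n$, with damping coefficient $k$, and the potential
\[
V_\infty(q,z,s)=\Wr(s)-\tau_{\mathrm r}(s)\cdot x+\tfrac{k^2}2\|x-z\|^2+\tfrac{k^2}2\|z\|^2.
\]
At $q=\qr(s)$, $z=0$ one has $\partial_sx=-\qr'$ in the frame.
Hence, by \eqref{eq:Wr}, at these points
\begin{align}
-\nabla_qV_\infty=\tau_{\mathrm r},\qquad \partial_zV_\infty=0,\qquad
\partial_sV_\infty=\Wr'+\ip{\tau_{\mathrm r}}{\qr'}=0.
\label{eq:noload}
\end{align}
The last identity says that the reference motion puts no load on the clock.

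With $s=t$, the motion $(\qr,0)$ is a solution, and the linearisation about it is
\begin{align}
\ddot x+B(t)x+k^2(x-z)=0,\qquad \ddot z+k\dot z+k^2(2z-x)=0.
\label{eq:linear}
\end{align}
Here $B$ is the sum of the Hessian of $U$ and the curvature term of the Jacobi equation.
It is bounded and independent of $k$.
In the time variable $kt$, \eqref{eq:linear} is an $O(k^{-2})$ perturbation of
\[
x''+x-z=0,\qquad z''+z'+2z-x=0.
\]
This system has a positive definite energy with derivative $-\|z'\|^2$, and $z'\equiv0$ forces $x=z=0$.
It is exponentially stable by LaSalle's principle.
Fix $k$ so large that \eqref{eq:linear} is uniformly exponentially stable.
Write \eqref{eq:linear} as $\dot p=A(t)p$, with $p=(x,\dot x,z,\dot z)$.
There is then a symmetric $P(t)$, bounded and uniformly positive definite, with $\dot P+A^\top P+PA=-\mathrm{Id}$.

\emph{Step 3: the probes, with an ideal clock $s=t$.}
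Let $\alpha>0$ be small.
Introduce probes $\zeta=(\zeta_1,\zeta_2)$, where each $\zeta_i\in\R^{2n+1}$ has mass $\alpha^3$.
Give $\zeta_i$ a smooth damping coefficient $R_i(s)\ge\alpha^2$ that equals $\alpha^2$ for $s\le it_1$ and $1/\alpha$ for $s\ge it_1+\alpha^2$.
Start $\zeta$ and $z$ at rest at the origin.
With $\chi_1(s)=\chi(s-T_1+1)$, define
\[
V=(1-\chi_1)\Big(\frac\alpha2\sum_{i=1}^2\|q-\zeta_i\|^2-F(\zeta,s)\cdot q\Big)+\chi_1V_\infty.
\]
If the term in $\alpha$ is deleted and $\zeta$ is held at $\zeta_a$, then $(q,z)=(q_a,0)$ solves the equations for $q$ and $z$.
Call this the \emph{nominal motion}.

Put $T_2=T_1+2$.
The following estimates hold on $[0,T_2]$ until $(q,v,z,\dot z)$ leaves a fixed compact neighbourhood of the nominal motions, or some $\zeta_i$ has moved a unit distance after time $it_1$.
For small $\alpha$ they show that neither event occurs.

For $t\le it_1$ the probe equation is $\alpha^2\ddot\zeta_i+\alpha\dot\zeta_i+\zeta_i=q$.
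This is a stable filter of unit static gain and time scale $\alpha$, driven by a bounded Lipschitz signal.
Hence $\zeta_i$ is bounded and $\zeta_i(it_1)=q(it_1)+O(\alpha)$.
Up to time $it_1+\alpha^2\le3t_1$ one has
\[
\alpha^3\ddt\|\dot\zeta_i\|\le-\alpha^2\|\dot\zeta_i\|+C\alpha.
\]
Thus $\|\dot\zeta_i\|\le C/\alpha$, and the probe moves by $O(\alpha)$ while it is being clamped.
Afterwards $\alpha^4\ddot\zeta_i+\dot\zeta_i=O(\alpha)$, so it moves by a further $O(\alpha)$ up to time $T_2$.

On $[0,3t_1]$ the control force is $O(\alpha)$, so $(q,v)=(q_a,\dot q_a)+O(\alpha)$.
It follows that $\zeta=\zeta_a+O(\alpha)$ on $[3t_1,T_2]$.
Gronwall's inequality now gives
\begin{align}
(q,v,z,\dot z)=(q_a,\dot q_a,0,0)+O(\alpha)\qquad\text{on }[0,T_2].
\label{eq:finite}
\end{align}
The values of $V$ and $\partial_sV$ are also within $O(\alpha)$ of their nominal values, since $F=0$ for $s\le3t_1$.
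On the nominal motion $V$ starts at zero and $\ddt V-\partial_sV=-\ip{\tau_a}{\dot q_a}$.
Therefore, on $[0,T_2]$,
\begin{align}
V-\int_0^t\partial_sV\,\td t'=H(a)-H(q_a,\dot q_a)+O(\alpha).
\label{eq:account}
\end{align}

\emph{Step 4: the gyroscope.}
Now make $s$ a coordinate of the mechanism, and add three real coordinates $\mu,\mu_1,\theta$.
For small $\varepsilon>0$, give these four coordinates the positive definite kinetic energy
\[
\frac\varepsilon2(\dot s^2+\dot\mu^2+\dot\mu_1^2)+\frac1{2\varepsilon}(\dot\theta+\mu\dot s)^2,
\]
and place a unit damper between $\mu$ and $\mu_1$.
The complete potential of the mechanism is
\[
\phi=\Gamma(\mu+V)+\frac{(\mu-\mu_1)^2}{2\varepsilon},\qquad
\Gamma(\sigma):=\sigma\,\chi(2\sigma/w_1)\ge0.
\]
The initial values are $s=\theta=0$, $\mu=\mu_1=w_0-w_1$, $\dot s=1$, $\dot\mu=\dot\mu_1=0$ and $\dot\theta+\mu\dot s=\varepsilon$.
Then
\[
H_{\mathrm c}(0)=w_0-w_1+\varepsilon+O(\alpha)<w_0
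\]
for small $\alpha$ and $\varepsilon$.
Note that $\Gamma(\sigma)=\sigma$ for $\sigma\ge w_1$.
I first solve the equations with $\Gamma$ replaced by the identity.
Step 5 shows that $\mu+V>w_1$ along these solutions, so that they also solve the true equations.

The coordinate $\theta$ is cyclic, and its momentum $(\dot\theta+\mu\dot s)/\varepsilon$ stays equal to $1$.
The remaining three equations are
\begin{align*}
\varepsilon\ddot s+\dot\mu&=-\partial_sV,\\
\varepsilon\ddot\mu&=\dot s-1-(\mu-\mu_1)/\varepsilon-(\dot\mu-\dot\mu_1),\\
\varepsilon\ddot\mu_1&=(\mu-\mu_1)/\varepsilon+(\dot\mu-\dot\mu_1).
\end{align*}
Put $y=(\dot s-1,\ \dot\mu,\ \dot\mu_1,\ (\mu-\mu_1)/\varepsilon)$.
Integrating the sum of the last two equations, and then the first, gives
\begin{align}
s-t=\varepsilon(y_2+y_3),\qquad \mu=\mu(0)-\int_0^t\partial_sV\,\td t'-\varepsilon y_1.
\label{eq:clock}
\end{align}
The first identity is the reason that no time offset remains.

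The equations take the form $\varepsilon\dot y=A_0y-(\partial_sV,0,0,0)^\top$, where
\[
A_0y=(-y_2,\ \ y_1-y_4-y_2+y_3,\ \ y_4+y_2-y_3,\ \ y_2-y_3)^\top.
\]
One has $y^\top A_0y=-(y_2-y_3)^2$.
On an unforced solution with $y_2\equiv y_3$, both $y_4$ and $y_1=2y_4$ are constant.
Then $y_2=y_3=0$, and so $y=0$.
By LaSalle's principle $A_0$ is Hurwitz.
Let $P_0>0$ solve $A_0^\top P_0+P_0A_0=-\mathrm{Id}$.

Since $y(0)=0$, one has $\|y(t)\|\le C\sup_{[0,t]}|\partial_sV|$, with $C$ independent of $\varepsilon$.
By \eqref{eq:clock}, $s-t=O(\varepsilon)$ while $(q,\zeta,z,s)$ stays in a fixed compact set.
The equations for $q,\zeta,z$ involve the gyroscope only through $s$.
For fixed $\alpha$, Gronwall's inequality therefore shows that on $[0,T_2]$ their solutions converge to those of Step 3 as $\varepsilon\to0$, and that $\varepsilon y\to0$.

For $t\ge T_2$, form $p$ using $x=x(q(t),t)$, and put
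\[
\mathcal V=p^\top P(t)p+\varepsilon^2y^\top P_0y.
\]
While $\mathcal V$ is small, $|s-t|\le2\varepsilon\|y\|<1$, and so $V=V_\infty$.
The probes are then disconnected and come to rest.
By \eqref{eq:noload} and the bounds on the derivatives of $\qr$,
\begin{align}
\dot p=A(t)p+O(\|p\|^2+\varepsilon\|y\|),\qquad
|\partial_sV|+|V-\Wr(t)|\le C(\|p\|+\varepsilon\|y\|),
\label{eq:tail}
\end{align}
with constants independent of $t$, $\alpha$ and $\varepsilon$.
Hence
\[
\dot{\mathcal V}\le-\|p\|^2-\varepsilon\|y\|^2+C\big(\|p\|^3+\varepsilon\|p\|\|y\|+\varepsilon^2\|y\|^2\big).
\]
Now $2\varepsilon\|p\|\|y\|\le\sqrt\varepsilon(\|p\|^2+\varepsilon\|y\|^2)$.
It follows that $\dot{\mathcal V}\le-c\mathcal V$ when $\mathcal V$ and $\varepsilon$ are below fixed thresholds, with $c$ independent of $\alpha$ and $\varepsilon$.
By \eqref{eq:finite}, $\mathcal V(T_2)$ can be made arbitrarily small by choosing first $\alpha$ and then $\varepsilon$.
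Thus the solutions exist for all time, and $p$, and with it $\err$, tends to zero exponentially.

\emph{Step 5: the energy suffices.}
On $[0,T_2]$, \eqref{eq:account} and \eqref{eq:clock} give
\begin{align}
\mu+V=w_0-w_1+H(a)-H(q_a,\dot q_a)+o(1),
\label{eq:level}
\end{align}
where $o(1)$ is uniformly small when first $\alpha$ and then $\varepsilon$ is small.
For $t\ge T_2$ one has $H(q_a,\dot q_a)=-\Wr(t)$.
By \eqref{eq:tail} and the decay of $\mathcal V$, both $|V-\Wr(t)|$ and $\int_{T_2}^\infty|\partial_sV|\,\td t$ are at most $C\sqrt{\mathcal V(T_2)}$, and so is $\varepsilon\|y\|$.
By \eqref{eq:clock}, \eqref{eq:level} therefore holds uniformly on $[0,\infty)$.
Property (b) gives $\mu+V\ge2w_1+o(1)>w_1$, as required.
This proves the first assertion.

For the second, let $\calA_w$ and $\calB_w$ be the slices of $\calA$ and $\calB$ at a given $w$.
By Fubini's theorem, $\calA_w\setminus\calB_w$ is null for almost every $w$.
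The sets $\calA_w$ increase to $\calA_{w_0}$ as $w\uparrow w_0$.
The set $\{H+w_0=E_\star\}$ is null, because it meets each tangent space in at most a sphere.
Choose $w<w_0$ close to $w_0$ with $\calA_w\setminus\calB_w$ null, and a compact $\calK\subset\calB_w$ of nearly the same probability as $\calB_w$.
Then apply the first assertion with $w$ in place of $w_0$.
\end{proof}

\section{Graphical Representation}

Figure~\ref{fig:power} shows the flow of power in the two designs.
In the first, the control law is a modulated transformer between the plant and the store, so the energy removed by damping is kept for later use.
In the second, all power passes through the potential $\phi$, and the only losses occur in the dampers of the mechanism.
Neither controller contains a source.

\begin{figure}[htb]
\[
\begin{array}{l}
\text{environment}\ \xrightharpoonup[\ v\ ]{f}\ \boxed{H(q,v)}\
\xleftharpoonup[\ v\ ]{\tau}\ \mathrm{MTF}\
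\xleftharpoonup[\ -\dot w\ ]{1}\ \boxed{w}\\[4ex]
\text{environment}\ \xrightharpoonup[\ v\ ]{f}\ \boxed{H(q,v)}\
\xleftharpoonup[\ v\ ]{\tau}\ \boxed{\phi(q,q_{\mathrm c})}\
\xleftharpoonup[\ \dot q_{\mathrm c}\ ]{\partial\phi/\partial q_{\mathrm c}}\
\boxed{\tfrac12\dot q_{\mathrm c}^\top M_{\mathrm c}\dot q_{\mathrm c}}\
\xrightharpoonup[\ \dot q_{\mathrm c}\ ]{R\dot q_{\mathrm c}}\ \mathrm{R}
\end{array}
\]
\caption{Word bond graphs for Theorem~\ref{th:main} (top) and Theorem~\ref{th:mechanism} (bottom).}
\label{fig:power}
\end{figure}

\section{Conclusion}

For a fully actuated conservative system with known model, and a smooth reference whose state stays in a compact set, conservation of energy is the only obstruction to passive tracking, apart from a null set of initial states.
Above the threshold $E_\star$ there is no need for an energy pump, a time offset or a lower bound on the reference speed.
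For references with bounded derivatives, masses, springs and dampers suffice on compact subsets of the resulting domain.
Two questions are left open.
One is to bound the transient time in terms of the energy margin.
The other is whether a single mechanism can track from almost every admissible state.

\end{document}
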